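# The optimal grain of geometric integrated information in infinite range Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

How finely should a system be cut for the cut to destroy the most information? We study this question for the geometric integrated information $\phi_G(\Pi)$ of the infinite range Ising model with parallel updates, in equilibrium and at zero field. For inverse temperatures in any bounded range, we determine $\phi_G(\Pi)$ up to an additive constant, for every number $N$ of spins and every partition $\Pi$. The maximum $\Phi$ over partitions stays bounded off criticality. At the critical point $\Phi=\frac12\log(\frac2\pi\log N)+o(1)$, and every optimal partition contains $N^{1/2-o(1)}$ components of size $N^{1/2+o(1)}$, while the partition into single spins gives $o(1)$. In the ferromagnetic phase, the limiting index of a partition into equal components drops from one bit to zero when their size crosses an explicit multiple of $\log N$. For a critical modular model with positive couplings, the double logarithmic law holds with an explicit extra constant. For two modules this constant vanishes exactly when the cross couplings are symmetric.

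## 1 Introduction

Integrated Information Theory [1] proposes that a conscious system cannot be reduced to its parts, and that this irreducibility can be measured. One cuts the system, forbids the pieces to influence each other, and records how much is lost. Whatever its bearing on consciousness, the prescription defines a complexity measure for stochastic dynamics, and Statistical Mechanics can ask how that measure behaves in large systems.

Among the many versions of the prescription [2], the geometric index $\phi_G$ of Oizumi, Tsuchiya and Amari [3] has a simple definition. It is the smallest Kullback-Leibler divergence from the system to a model in which the future of each component depends only on its own past. It is at most the mutual information between past and future, and at most the stochastic interaction [3, 4]. Its calculation is hard. Equations for the minimizer are known within Gaussian models, but discrete systems have no general closed form and are treated numerically [5, 6]. (In [6] this index is called $\Phi_{CIS}$.)

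Related quantities single out critical points. Aguilera and Di Paolo [7] found that a Wasserstein version of integrated information diverges at the transition of a mean field kinetic Ising model. Wilms *et al.* [8] showed that the mutual information between two macroscopic parts of the critical Curie-Weiss model grows as $\frac14\log N$.

Our starting point is the work of Citton and Caticha [9]. They consider homogeneous and modular Ising models with parallel updates, and call a partition optimal when it maximizes the index. We keep this convention, which differs from the more common minimization. For two and three components they find transitions in the optimal sizes, and they suggest that the maximum grows with the number of components. Their disconnection is implemented by site dilution, which deletes the couplings across the cut. The resulting quantity, of order $N$ in the ordered phase, is the divergence to one particular disconnected model, and is therefore an upper bound for $\phi_G$. The minimum itself is much smaller. In the homogeneous model the future depends on the past only through the magnetization, so the mutual information is at most $\log(N+1)$.

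In this paper we minimize over all disconnected models, leave the number of components free, and ask for the *grain* of an optimal partition. In equilibrium and at zero field, the answer is governed by the susceptibility scale $\chi=\min\{\sqrt N,|\beta-1|^{-1}\}$. If $\gamma_1\ge\gamma_2\ge\cdots$ are the fractional sizes of the components, then for bounded $\beta$

$$\phi_G(\Pi)=\tfrac12\log\Big(1+\max_k\min\{\log k,\chi\gamma_k\}\Big)+O(1)$$

uniformly over all partitions (Theorem 1). When $\chi\to\infty$ we obtain the maximum up to $o(1)$, together with the optimal grain (Theorem 2). We also calculate the limit for small equal components (Theorem 3), and the maximum for critical modular models with positive couplings (Theorem 4). In particular, the exact index is not monotone in the number of components. We know of no earlier asymptotically exact evaluation of this minimum for an interacting spin system.

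## 2 Geometric Integrated Information

Let $X,Y\in\{-1,1\}^N$ be consecutive states, with joint distribution $P$. A partition $\Pi$ has components $I_1,\dots,I_K$ of sizes $\ell_1\ge\dots\ge\ell_K$. We put $\gamma_a=\ell_a/N$, and $\gamma_a=0$ for $a>K$. The restrictions of the states to $I_a$ are $X_a$ and $Y_a$. Logarithms are natural and $E$ is the average under $P$.

The manifold $\mathcal M_G$ of [3, 9] consists of the distributions $Q$ such that

$$Q(y_a|x)=q_a(y_a|x_a)\qquad(a=1,\dots,K)\tag{1}$$

for some kernels $q_a$. The best choice of $Q(x)$ is $P(x)$, so

$$\phi_G(\Pi)=\min_{Q\in\mathcal M_G}E\log\frac{P(Y|X)}{Q(Y|X)}.$$

We write $\Phi_K$ for the maximum over partitions with at most $K$ components, and $\Phi$ for the maximum over all partitions. Neither is divided by $N$.

Let $Y'$ be a second sample from $P(\cdot|X)$, independent of $Y$ given $X$. Denote by $E_Q$ the average under $P(x,y')Q(y|x)$.

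**Lemma 1.**

*(a) If kernels $q_a$ and a function $W$ satisfy $P(y_a|x)\le W(x)\,q_a(y_a|x_a)$ for all $a,x,y_a$, then $\phi_G(\Pi)\le E\log W(X)$.*

*(b) For every positive function $\Psi(Y',X,Y)$,*

$$\phi_G(\Pi)\ge E\log\Psi-\log\max_{Q\in\mathcal M_G}E_Q\Psi .$$

*Proof.* (a) Summing over $y_a$ gives $W\ge1$. Where $W(x)=1$, take $Q(\cdot|x)=P(\cdot|x)$. Elsewhere take

$$Q(y|x)=\frac{P(y|x)}{W(x)}+\Big(1-\frac1{W(x)}\Big)\prod_a\frac{W(x)q_a(y_a|x_a)-P(y_a|x)}{W(x)-1}.$$

Each factor of the product is a probability distribution. Hence $Q$ has the marginals $q_a$, and $P/Q\le W$.

(b) By Jensen's inequality, $E\log[\Psi\,Q(Y|X)/P(Y|X)]\le\log E_Q\Psi$. ∎

Part (a) adapts the completion of sub-no-signalling correlations used for two-player games [10, 11]. Part (b) is the Donsker-Varadhan inequality. The important feature of (a) is that the cost $\log W$ is paid once, however many components there are.

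## 3 Infinite range kinetic Ising model

Let $m(\cdot)$ denote the average of the spins in its argument. The homogeneous model of [9], which is Little's model [12] with uniform couplings, is

$$P(x,y)=Z^{-1}\exp\{\beta N\,m(x)\,m(y)\},$$

where the coupling has been absorbed into $\beta$. Given $X$, the spins of $Y$ are independent with mean $\tanh\beta m(X)$. The same holds with $X$ and $Y$ exchanged.

Let $m_*$ be the largest solution of $m=\tanh\beta m$, and define

$$\chi=\min\{\sqrt N,|\beta-1|^{-1}\},\qquad\sigma=\sqrt{\chi/N},\qquad t(m)=\frac{|m|-m_*}{\sigma}.$$

We write $t$ for $t(m(X))$. For the homogeneous model we always assume $0\le\beta\le\beta_{\max}$. The positive constants $c,C$ depend only on $\beta_{\max}$, or on $\beta$ when it is fixed.

For a distribution $p$ on a lattice, let $\hat p_r(z)=\max\{p(m):|m-z|\le r\}$, with an empty maximum equal to zero.

**Lemma 2.** *Let $p$ be the distribution of $m=m(X)$.*

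*(a) $p(m)\le C(N\sigma)^{-1}e^{-c\,t(m)^2}$. In particular, each moment of $t$ is uniformly bounded.*

*(b) $E(m-\tanh\beta m)^2\le C/N$.*

*(c) If $\chi\to\infty$ and $r/\sigma\to0$, then $\frac N2\int\hat p_r(z)\,dz\le1+o(1)$.*

*(d) For fixed $\beta>1$, $NE(|m|-m_*)^2\to(1-m_*^2)/(1-\lambda^2)$, where $\lambda=\beta(1-m_*^2)<1$.*

These are uniform versions of familiar Laplace estimates [13], and are proved in Appendix A.1.

Given $m(X)=m$, the spins of $X_a$ are a sample without replacement. By Hoeffding [14], the moment generating function of their sum is at most that for sampling with replacement. Thus, conditionally on $m$,

$$P\big(|m(X_a)-m|>s/\sqrt{\ell_a}\big)\le2e^{-s^2/2},\qquad P\big(m\cdot m(X_a)\le0\big)\le(1-m^2)^{\ell_a/2}.\tag{2}$$

For the lower bounds we use

$$\mu=m(Y'),\qquad\vartheta=\tanh\beta\mu,\qquad\theta=\tanh\beta m(X).$$

The variable $\mu$ has distribution $p$. Given $Y'$, the spins of $X$ are independent with mean $\vartheta$, so $E(m(X)-\vartheta)^2\le1/N$. With Lemma 2(b), this gives

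$$E\big[(\vartheta-\mu)^2+(\theta-\mu)^2\big]\le C/N.\tag{3}$$

## 4 The cost of a disconnection

A component of size $\ell$ can estimate the global magnetization from its own spins with an error of order $\ell^{-1/2}$. Its future is sensitive to the magnetization on the same scale. The worst of $k$ components errs by about $\sqrt{2\log k}$ such units, and the cost of the disconnection turns out to be essentially the logarithm of this number.

### 4.1 Upper bound

Let $B_h$ be the distribution of $\ell$ independent spins in a field $h$, and let $S$ be their sum. Put $\kappa_\ell=\sup_h E_{B_h}|S-E_{B_h}S|/\sqrt\ell$. Then

$$\kappa_\ell\le1,\qquad\limsup_{\ell\to\infty}\kappa_\ell\le\sqrt{2/\pi}.\tag{4}$$

For the second inequality, use Cauchy-Schwarz when $\operatorname{Var}S\le\ell/2$, and the central limit theorem otherwise.

We dominate a family of distributions by its envelope, as in Shtarkov's universal code [15]. A supremum over an interval is at most the value at the left endpoint plus the integral of the positive part of the derivative. Since $\sum_y(\partial_mB_{\beta m}(y))_+\le\frac12\beta\kappa_\ell\sqrt\ell$, we get

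$$\sum_y\ \sup_{|m-m_0|\le r}B_{\beta m}(y)\le1+\beta\kappa_\ell\sqrt\ell\,r.\tag{5}$$

Let $\nu_{m_0,r}$ be this envelope, normalized to mass one. For $0<\delta\le\frac12$ set

$$\bar\nu_{m_0,r}=(1-\delta)\nu_{m_0,r}+\delta\sum_{j\ge1}2^{-j}\nu_{m_0,2^jr}.$$

Keeping the first term whose interval contains $m$ shows that, for every $m$,

$$B_{\beta m}\le(1+\beta\kappa_\ell\sqrt\ell\,r)\ \omega_\delta\Big(\frac{|m-m_0|}r\Big)\ \bar\nu_{m_0,r}.\tag{6}$$

Here $\omega_\delta(s)=(1-\delta)^{-1}$ for $s\le1$, and $\omega_\delta(s)=4s^2/\delta$ for $s>1$.

In particular, the kernel $q_a^0=\frac12(\bar\nu_{m_*,\sigma}+\bar\nu_{-m_*,\sigma})$, formed with $\delta=\frac12$, ignores the past and satisfies

$$P(y_a|x)\le C(1+\sqrt{\chi\gamma_a})(1+t^2)\,q_a^0(y_a).\tag{7}$$

**Proposition 1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $N$, $\beta\le\beta_{\max}$, $\Pi$ and integers $k\ge1$,*

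$$e^{\phi_G(\Pi)}\le(1+\epsilon)\,\beta\sqrt{\tfrac4\pi\log k}+C\sqrt{\chi\gamma_{k+1}}+C_\epsilon .$$

*Proof.* For $a>k$ use $q_a^0$. For $a\le k$ use $\bar\nu_{m(x_a),L/\sqrt{\ell_a}}$, where $L^2=2\log k+L_0^2$.

Let $D=\max_{a\le k}\sqrt{\ell_a}\,|m(X_a)-m(X)|/L$. By (2), $P(D>s)\le2e^{-L_0^2s^2/2}$ for $s\ge1$. We can therefore choose $L_0=L_0(\delta)$ so that $E\omega_\delta(D)\le1+3\delta$.

By (4), $\kappa_\ell\le(1+\delta)\sqrt{2/\pi}$ for $\ell>\ell_0(\delta)$. On components of size at most $\ell_0$, replace the chosen kernel by the uniform distribution. By (6) and (7), Lemma 1(a) applies with

$$W=\big(1+(1+\delta)\beta\sqrt{2/\pi}\,L\big)\omega_\delta(D)+C(1+\sqrt{\chi\gamma_{k+1}})(1+t^2)+2^{\ell_0}.$$

Now use $E\log W\le\log EW$ and Lemma 2(a), and take $\delta$ small. ∎

### 4.2 Lower bound

We state the converse in a form that also covers the modular model. The homogeneous case has $\rho=1$ and $M=N$.

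**Proposition 2.** *Fix $\rho>0$. Along a sequence of systems and partitions, select $n\to\infty$ components whose sizes lie in $[\ell,N/n]$, where $\ell/\log n\to\infty$. Let $\mu$ be a function of $Y'$, with distribution $p$ on a lattice of spacing $2/M$, where $M\ge cN$. Assume:*

*(i) The spins of $X$ in the selected components are independent given $Y'$, with a common mean $\vartheta$. Those of $Y$ are independent given $X$, with a common mean $\theta$.*

*(ii) $E[(\vartheta-\mu/\rho)^2+(\theta-\mu)^2]=O(1/N)$ and $E\mu^2=O(1/n)$.*

*(iii) $\frac M2\int\hat p_r\le1+o(1)$ for $r=3\rho\sqrt{(\log n)/\ell}$.*

*Then*

$$\phi_G(\Pi)\ge\tfrac12\log\big(\tfrac4\pi\log n\big)+\log\rho-o(1).$$

*Proof.* Let $b_a(j)=P(m(X_a)=j\,|\,Y')$. By (i), $P(x_a|y')/b_a(m(x_a))$ is the reciprocal of a binomial coefficient, and does not depend on $y'$. Therefore, for $Q\in\mathcal M_G$ and any function $f$,

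$$E_Q\frac{f(\mu,m(X_a),m(Y_a))}{b_a(m(X_a))}=\sum_{j,j'}\bar q_a(j'|j)\sum_\mu p(\mu)f(\mu,j,j').\tag{8}$$

Here $\bar q_a(\cdot|j)$ is the distribution of $m(y_a)$ under $q_a$, averaged uniformly over the $x_a$ with $m(x_a)=j$. This is the only place where the constraint (1) is used.

Fix $0<\epsilon<\frac12$ and put $L^2=2(1-\epsilon)\log n$. For the selected components define

$$U_a=\frac{\mathbf 1\{|m(X_a)-\mu/\rho|\le L/\sqrt{\ell_a}\}}{\sqrt{\ell_a}\;b_a(m(X_a))},\qquad V_a=\mathbf 1\{|m(Y_a)-\mu|\le\epsilon/\sqrt{\ell_a}\},$$

and let $\Psi=\epsilon^2+\frac1n\sum_aU_aV_a$.

*Average in a disconnected model.* For each $j'$, at most $\epsilon M/\sqrt{\ell_a}+1$ values of $\mu$ satisfy the condition in $V_a$. The points $\rho j$ have spacing $2\rho/\ell_a$, and $\rho L/\sqrt{\ell_a}+\rho/\ell_a\le r$. Hence (8) gives

$$E_QU_aV_a\le\frac{\epsilon M/\sqrt{\ell_a}+1}{\sqrt{\ell_a}}\sum_j\hat p_{\rho L/\sqrt{\ell_a}}(\rho j)\le\Big(\epsilon+\frac{\sqrt{\ell_a}}M\Big)\frac M{2\rho}\int\hat p_r .$$

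By (iii), $E_Q\Psi\le\epsilon^2+\epsilon/\rho+o(1)$, uniformly in $Q$.

*Typical value in the full model.* Consider the events

$$G_1=\{|\mu|\le n^{-1/4},\ |\vartheta-\mu/\rho|\le n^{1/4}N^{-1/2}\},\qquad G_2=\{|\theta-\mu|\le n^{1/4}N^{-1/2}\}.$$

By (ii), each fails with probability $O(n^{-1/2})$. The event $G_1$ depends only on $Y'$. Note also that $n^{1/4}N^{-1/2}\le n^{-1/4}\ell_a^{-1/2}$.

On $G_1$, the window in $U_a$ contains $(1+o(1))L\sqrt{\ell_a}$ values $j$, all of them $o(1)$. For these values Stirling's formula gives

$$\sqrt{\ell_a}\,b_a(j)\ge c\,e^{-(1+o(1))\ell_a(j-\vartheta)^2/2}.$$

Thus, on $G_1$ and for large $n$,

$$E[U_a|Y']=(1+o(1))L,\qquad U_a\le n^{1-\epsilon/2}.\tag{9}$$

Given $(Y',X)$, the $V_a$ are independent. On $G_1\cap G_2$, the Berry-Esseen theorem shows that their means tend uniformly to the standard normal mass of $[-\epsilon,\epsilon]$. This mass exceeds $p_\epsilon=(1-\epsilon)\epsilon\sqrt{2/\pi}$. We can therefore couple the $V_a$ with independent Bernoulli$(p_\epsilon)$ variables $V_a'$, independent of $(Y',X)$, so that $V_a\ge V_a'$ on $G_1\cap G_2$.

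Given $Y'$ in $G_1$, the products $U_aV_a'$ are independent. By (9), their average has mean $(1+o(1))p_\epsilon L$ and variance $O(Ln^{-\epsilon/2})$. Chebyshev's inequality gives $\Psi\ge(1-\epsilon)p_\epsilon L$ outside an event of probability $O(n^{-\epsilon/2})$. Since $\Psi\ge\epsilon^2$ always, and $n^{-\epsilon/2}\log L\to0$,

$$E\log\Psi\ge\log\big((1-\epsilon)p_\epsilon L\big)-o(1).$$

Lemma 1(b) now yields

$$\phi_G(\Pi)\ge\tfrac12\log\big(\tfrac4\pi\log n\big)+\log\rho+\log\frac{(1-\epsilon)^{5/2}}{1+\rho\epsilon}-o(1),$$

and $\epsilon$ is arbitrary. ∎

For the homogeneous model it follows that, along any sequence,

$$k\to\infty\ \text{ and }\ \frac{\chi\gamma_k}{\log k}\to\infty\quad\Longrightarrow\quad\phi_G(\Pi)\ge\tfrac12\log\big(\tfrac4\pi\log k\big)-o(1).\tag{10}$$

To see this, take $n=\lfloor k/2\rfloor$ and select the components $k-n<a\le k$. Their sizes are at most $N/n$ and at least $\ell=N\gamma_k\ge\chi\gamma_k$. Since $\gamma_k\le1/k$, we have $\chi/k\to\infty$. Condition (ii) follows from (3) and $E\mu^2\le C(m_*^2+\sigma^2)\le C/\chi$. Condition (iii) follows from Lemma 2(c), because $r/\sigma=3\sqrt{\log n/(\chi\gamma_k)}\to0$.

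## 5 Optimal partitions

### 5.1 Arbitrary partitions

Define

$$\Gamma(\Pi)=\max_{k\ge1}\min\{\log k,\ \chi\gamma_k\}.$$

This number is large only if many components are each big enough to resolve the fluctuations of the magnetization.

**Theorem 1.** *For all $N$, all $0\le\beta\le\beta_{\max}$ and all partitions $\Pi$,*

$$\Big|\phi_G(\Pi)-\tfrac12\log\big(1+\Gamma(\Pi)\big)\Big|\le C(\beta_{\max}).$$

*Proof.* For $k=\lfloor e^\Gamma\rfloor$ we have $\log(k+1)>\Gamma$, which forces $\chi\gamma_{k+1}\le\Gamma$. Proposition 1 gives $e^{\phi_G}\le C(1+\sqrt\Gamma)$.

Conversely, there is $C_0\ge3$ such that $k\ge C_0$ and $\chi\gamma_k\ge C_0\log k$ together imply $\phi_G\ge\frac12\log\log k$. Otherwise a sequence of counterexamples would contradict (10). Let the maximum defining $\Gamma$ be attained at $k_0$, and put $k=\lfloor e^{\Gamma/C_0}\rfloor\le k_0$. Then $\chi\gamma_k\ge\Gamma\ge C_0\log k$. If $k\ge C_0$, the lower bound follows. If not, $\Gamma$ is bounded and $\phi_G\ge0$ suffices. ∎

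Since $\gamma_k\le1/k$, we have $\Gamma\le\max\{1,\log\chi\}$. Thus $\Phi$ is bounded in $N$ for each $\beta\ne1$. We also have $\Gamma\le\log K$, so with a bounded number of components there is no divergence even at $\beta=1$. For $K$ equal components $\Gamma=\min\{\log K,\chi/K\}$, which first rises with $K$ and then falls.

### 5.2 The critical region

**Theorem 2.** *As $\min\{K,\chi\}\to\infty$,*

$$\Phi_K=\tfrac12\log\Big(\tfrac4\pi\log\min\{K,\chi\}\Big)+o(1).$$

*In particular, at $\beta=1$,*

$$\Phi=\tfrac12\log\log N+\tfrac12\log\tfrac2\pi+o(1).$$

*If $\chi\to\infty$ and $\phi_G(\Pi)\ge\Phi-o(1)$, then $\Pi$ contains $\chi^{1-o(1)}$ components of fractional size $\chi^{-1+o(1)}$.*

*Proof.* The hypothesis forces $\beta\to1$. For the upper bound, use Proposition 1 with $k=\min\{K,\lceil\chi\rceil\}$, for which $\chi\gamma_{k+1}\le1$.

For the lower bound, put $n_0=\min\{K,\chi\}$ and cut the system into $k=\lfloor n_0/\log^2n_0\rfloor$ components whose sizes differ by at most one. Then $\chi\gamma_k\ge\frac12\log^2n_0$, and (10) applies.

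For the last assertion, let $k\le\chi$ be the number of components with $\gamma_a\ge1/\chi$. Proposition 1, applied with $\max\{k,1\}$, is compatible with $\phi_G\ge\Phi-o(1)$ only if $\log k/\log\chi\to1$. At least half of these $k$ components have $\gamma_a\le2/k$. ∎

### 5.3 Small components and the ferromagnetic phase

Where the index is bounded, a further transition is hidden in the constant of Theorem 1. Let $\Pi_\ell$ be a partition into components of size $\ell$, where $\ell$ divides $N$. Let $\tau_\ell$ be the total variation distance between $B_{\beta m_*}$ and $B_{-\beta m_*}$ on $\ell$ spins. Equivalently, $\tau_\ell$ is the mean of $\operatorname{sgn}S$ under $B_{\beta m_*}$, with $\operatorname{sgn}0=0$. Thus $\tau_1=m_*$, and $\tau_\ell\to1$ as $\ell\to\infty$ if $\beta>1$.

**Theorem 3.** *Fix $\beta$ and $\epsilon>0$, and let $N\to\infty$ with $\chi\ell/N\to0$. If $\beta\le1$, then $\phi_G(\Pi_\ell)\to0$. If $\beta>1$, put $\ell_c=\log N/\log\cosh(\beta m_*)$. Then*

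$$\phi_G(\Pi_\ell)=\begin{cases}\log(1+\tau_\ell)+o(1),&\ell\le(1-\epsilon)\ell_c,\\ o(1),&\ell\ge(1+\epsilon)\ell_c.\end{cases}$$

*In particular, for every $\beta$, the index of the partition into single spins tends to $\log(1+m_*)$.*

*Proof. Upper bounds.* Choose $r$ with $r/\sigma\to\infty$ and $r\sqrt\ell\to0$. The event $G=\{|t|\le r/\sigma\}$ has probability tending to one. Let $\bar B_\pm$ be the envelope of $B_{\beta m}$ over $|m\mp m_*|\le r$. It dominates $B_{\pm\beta m_*}$, and it has mass $1+o(1)$ by (5). Hence $\max\{\bar B_+,\bar B_-\}$ has mass $1+\tau_\ell+o(1)$.

Let $q_a$ be the mixture of this normalized maximum, with weight $1-\delta$, and $q_a^0$, with weight $\delta$. Lemma 1(a) applies with

$$W=\frac{1+\tau_\ell+o(1)}{1-\delta}\ \text{ on }G,\qquad W=\frac{C(1+t^2)}\delta\ \text{ off }G.$$

By Cauchy-Schwarz and Lemma 2(a), the complement of $G$ contributes $o(1)$ to $E\log W$. As $\delta$ is arbitrary, $\phi_G\le\log(1+\tau_\ell)+o(1)$. This settles $\beta\le1$, where $\tau_\ell=0$.

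If $\beta>1$ and $\ell\ge(1+\epsilon)\ell_c$, add to $G$ the requirement that every $m(X_a)$ have the sign of $m(X)$. By (2), this removes a probability of at most $N(1-(m_*-r)^2)^{\ell/2}\to0$. Repeat the argument with the maximum replaced by $\bar B_+$ when $m(x_a)\ge0$, and by $\bar B_-$ otherwise. This gives $\phi_G\to0$.

*Lower bound.* Let $\beta>1$ and $\ell\le(1-\epsilon)\ell_c$. Put $j_0=0$ for even $\ell$ and $j_0=1/\ell$ for odd $\ell$. With $b=b_a(j_0)$ and $K=N/\ell$, define

$$U_a=\frac{\mathbf 1\{m(X_a)=j_0\}}b,\qquad V_a=1+\operatorname{sgn}\mu\,\operatorname{sgn}m(Y_a),\qquad\Psi=\delta+\frac1K\sum_aU_aV_a .$$

By (8) and the symmetry of $p$, we have $E_Q\Psi=1+\delta$ for all $Q\in\mathcal M_G$.

By Lemma 2(a) and (3), with probability tending to one both $\vartheta$ and $\theta$ are within $N^{-1/4}$ of $m_*\operatorname{sgn}\mu$. The condition on $\vartheta$ gives

$$b\ge c\,\ell^{-1/2}(1-\vartheta^2)^{\ell/2}\ge N^{-1+\epsilon/2},$$

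so $Kb\to\infty$. Given $Y'$, the average $\bar U$ of the $U_a$ has mean $1$ and variance at most $1/(Kb)$.

Given $(Y',X)$, the $V_a$ are independent, and the condition on $\theta$ makes their mean $1+\tau_\ell+O(\ell N^{-1/4})$. The conditional variance of $\Psi$ is at most $\bar U/(Kb)$. Hence $\Psi-(\delta+1+\tau_\ell)\to0$ in probability. Since $\Psi\ge\delta$, Lemma 1(b) gives $\phi_G\ge\log(1+\tau_\ell)-\log(1+\delta)-o(1)$, and $\delta$ is arbitrary. ∎

Below $\ell_c$, some components have a nearly balanced past and cannot tell which phase the system is in. A vanishing fraction of such components is enough to sustain a whole bit. At low temperature this is nearly the most that any partition can achieve.

**Corollary.** *Fix $\beta>1$ and let $\varepsilon_\beta=\lambda^2/(2(1-\lambda^2))$, with $\lambda=\beta(1-m_*^2)$. Then*

$$\log2\le\liminf_N\Phi\le\limsup_N\Phi\le\log2+\varepsilon_\beta .$$

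*If the fractional sizes of all components stay bounded away from zero, then $\limsup_N\phi_G(\Pi)\le\varepsilon_\beta$.*

*Proof.* The lower bound in Theorem 3 is unaffected by one leftover component, so it needs no divisibility. Applying it with large fixed $\ell$ gives the first inequality.

On $N$ spins, the divergence of $B_{\beta|m|}$ from $B_{\beta m_*}$ is

$$\tfrac N2\beta^2(1-m_*^2)(|m|-m_*)^2+O\big(N\,\big||m|-m_*\big|^3\big).$$

Its mean tends to $\varepsilon_\beta$ by Lemma 2(a, d). The choice $Q(\cdot|x)=\frac12(B_{\beta m_*}+B_{-\beta m_*})$ belongs to every $\mathcal M_G$, and gives the upper bound on $\Phi$.

For macroscopic components, take the product of the distributions $B_{\pm\beta m_*}$, with signs chosen according to $m(x_a)$. By (2) and Lemma 2(a), a sign differs from that of $m(X)$ with exponentially small probability. On that event the divergence is $O(N)$. ∎

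At $\beta=2$, where the diluted index of [9] has its bifurcation, $\varepsilon_\beta<0.015$, to be compared with $\log2\approx0.693$.

## 6 Modular Ising model

Now divide the spins into $d\ge2$ modules of sizes $w_sN$, with $d$ and the fractions $w_s>0$ fixed. Let $J_{ss'}/N>0$ be the coupling from the past of module $s'$ to the future of module $s$. The case $d=2$ is the modular model of [9].

Write $m_s$ for the magnetization of module $s$, and put $\xi_s=\sqrt{w_s}\,m_s$. The Gibbs distribution is

$$P(x,y)=Z^{-1}\exp\{N\,\xi(y)^TA\,\xi(x)\},\qquad A_{ss'}=\beta\sqrt{w_s}\,J_{ss'}\sqrt{w_{s'}} .$$

As in [9], we use it also for asymmetric $J$, although $X$ and $Y$ may then have different distributions.

The critical point is where the largest singular value of $A$ equals one. By the Perron-Frobenius theorem this singular value is simple, and there are positive unit vectors $u,v$ with $Av=u$ and $A^Tu=v$. The entry $v_s$ measures how strongly module $s$ drives the critical mode, and $u_s$ how strongly it responds. Put

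$$\rho=\max_s\frac{u_s}{v_s}\ge1 .$$

**Theorem 4.** *At the critical point of the modular model with positive couplings,*

$$\Phi=\tfrac12\log\big(\tfrac2\pi\log N\big)+\log\rho+o(1).$$

*This value is attained, up to $o(1)$, by cutting a module that maximizes $u_s/v_s$ into $\lfloor\sqrt N/\log^2N\rfloor$ nearly equal components, however the remaining spins are partitioned. If instead every component contains the modules in the proportions $w_s$, then $\phi_G(\Pi)\le\frac12\log(\frac2\pi\log N)+o(1)$.*

The proof is given in Appendix A.2.

Symmetric couplings give $u=v$, and then the homogeneous law holds unchanged, including its constant. For two modules the converse is also true. Indeed, $\rho=1$ forces $u=v$, hence $(A-A^T)v=0$, and a nonzero antisymmetric $2\times2$ matrix is invertible.

One example in [9] has equal modules, $J_{11}=J_{22}=1$, $J_{21}=2$ and $J_{12}=\frac12$. It is critical at $\beta=4/5$, with $u\propto(1,2)$ and $v\propto(2,1)$. Thus $\rho=2$. The asymmetry adds exactly one bit in the limit, and this bit is obtained by subdividing the second module.

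## 7 Conclusions

When the minimization defining $\phi_G$ is carried out in full, the optimal partition has a characteristic grain. Near the critical point it contains about $\chi$ components of about $N/\chi$ spins each, up to factors $\chi^{o(1)}$. Deep in the ferromagnetic phase, components of logarithmic size are nearly optimal. The growth with the number of components suggested in [9] holds for the asymptotic value of $\Phi_K$ up to $K$ of order $\chi$. It does not extend to the finest partition, whose index vanishes at the critical point as $N\to\infty$.

For fixed $\beta$, the maximum diverges with $N$ exactly at criticality. This agrees with the qualitative picture of [7], but the divergence is very slow. The explicit terms in Theorem 2 amount to about two bits at $N=10^{11}$, and no bounded number of components detects the divergence at all.

We have not obtained rates for the $o(1)$ terms, nor the exact limit of $\Phi$ at fixed $\beta\ne1$, and Theorem 4 concerns only the critical point. Our upper bounds also depend on the fact that (1) constrains single components. Imposing it on all unions of components would define a different index, monotone under refinement, to which only our lower bounds carry over.

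## A Supplementary Material

### A.1 Fluctuations of the magnetization

We prove Lemma 2. Bounded $N$ can be absorbed in the constants, so assume that $N$ is large. Let

$$\mathcal I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).$$

Summing over $y$ and using Stirling's formula, we find

$$p(m)=\mathcal Z^{-1}g(m)e^{-N\mathcal F(m)},\qquad\mathcal F(m)=\mathcal I(m)-\log\cosh\beta m+\text{const},$$

with the constant chosen so that $\mathcal F(m_*)=0$. Here $g(m)\asymp(1-m^2+1/N)^{-1/2}$, and $g(m)\to(1-m^2)^{-1/2}$ uniformly on compact subsets of $(-1,1)$.

The derivative is

$$\mathcal F'(m)=(\operatorname{artanh}m-\beta m)+\beta(m-\tanh\beta m).$$

Since $\tanh$ is increasing and 1-Lipschitz, the second bracket is the first multiplied by a number in $[0,1]$. The first bracket equals

$$m\Big[(1-\beta)_++\sum_{j\ge1}\frac{m^{2j}-m_*^{2j}}{2j+1}\Big].$$

Put $\bar m=(1+m_*(\beta_{\max}))/2$. The series is $m^2-m_*^2$ times a factor that is at least $\frac13$, and at most $C$ when $|m|\le\bar m$. The expansion of $\operatorname{artanh}$ also gives $m_*^2\asymp(\beta-1)_+$.

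Let $\Delta=|m|-m_*=\sigma t$, and note that $|m|+m_*\asymp m_*+|\Delta|$. Integrating from $m_*$, we obtain for $|m|\le\bar m$

$$N\mathcal F\asymp N\big(|\beta-1|\Delta^2+\Delta^4\big)=\chi|\beta-1|\,t^2+\frac{\chi^2}N\,t^4.\tag{11}$$

The lower bound in (11) holds for all $m$. Both coefficients on the right are at most one, and one of them equals one. The same estimate of the derivative gives, for $|m|\le\bar m$,

$$|m-\tanh\beta m|\le|\mathcal F'(m)|\le C\big(|\beta-1||\Delta|+|\Delta|^3\big)\le C\,\frac{|t|+|t|^3}{N\sigma}.\tag{12}$$

(a) By (11), $N\mathcal F\ge c(t^2-1)$ everywhere, and $N\mathcal F\le C$ for $0\le t\le1$. The latter range contains at least $cN\sigma$ lattice points, so $\mathcal Z\ge cN\sigma$. For $|m|>\bar m$ we have $\mathcal F\ge c$, so $ge^{-N\mathcal F/2}\le C$ for all $m$. This proves the bound on $p$. The moments are bounded because the lattice spacing in $t$ is $2/(N\sigma)\le C$.

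(b) The outer inequality in (12) extends to $|m|>\bar m$, where $|\Delta|\ge c$. Now use (a) and $(N\sigma)^2=N\chi\ge cN$.

(c) Fix $t_0$. By (12), $p(m')/p(m)\to1$ uniformly for $|t(m)|\le t_0$ and $|m'-m|\le r+1/N$. The cells of length $2/N$ around these $m$ therefore contribute at most $1+o(1)$ to $\frac N2\int\hat p_r$. By (a), the rest contributes at most $Ce^{-ct_0^2}$. Let $t_0\to\infty$.

(d) We have $\mathcal F''(m_*)=(1-\lambda^2)/(1-m_*^2)>0$. Laplace's method, with the domination provided by (a), gives the limit. ∎

### A.2 $\Phi$ for the modular Ising model

We prove Theorem 4. Constants now depend on $A$ and on the $w_s$.

#### A.2.1 The critical mode

Write $\xi=\xi(X)=zv+\xi^\perp$, with $\xi^\perp\perp v$. The probability of $\xi$ is proportional to $g(\xi)e^{-N\mathcal F(\xi)}$, where $g$ is a product of $d$ Stirling factors as above and

$$\mathcal F(\xi)=\sum_sw_s\Big[\mathcal I\big(\xi_s/\sqrt{w_s}\big)-\log\cosh\big((A\xi)_s/\sqrt{w_s}\big)\Big].$$

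The form $|\xi|^2-|A\xi|^2$ is nonnegative, with kernel spanned by $v$. The inequalities $\mathcal I(m)\ge m^2/2+m^4/12$ and $\log\cosh h\le h^2/2$ therefore give $\mathcal F\ge c(|\xi^\perp|^2+|\xi|^4)$. Near the origin,

$$\mathcal F=\tfrac12\big(|\xi|^2-|A\xi|^2\big)+\mathcal F_4(\xi)+O(|\xi|^6),\tag{13}$$

where $\mathcal F_4$ is a positive quartic form.

Away from the origin, $g\le CN^{d/2}$ is absorbed by half of the exponent. Thus $ge^{-N\mathcal F}\le Ce^{-cN(|\xi|^4+|\xi^\perp|^2)}$ everywhere, while $ge^{-N\mathcal F}\ge c$ when $N(z^4+|\xi^\perp|^2)\le1$. The lattice spacing is $O(1/N)$, so comparison of sums with integrals gives, for a small $c>0$,

$$E\exp\{cN(z^4+|\xi^\perp|^2)\}\le C.\tag{14}$$

The same statements hold for $\xi(Y')$, with $A^T$ and $u$ in place of $A$ and $v$.

#### A.2.2 Lower bound

Choose $s$ with $u_s/v_s=\rho$, and cut module $s$ into $n=\lfloor\sqrt N/\log^2N\rfloor$ components whose sizes differ by at most one. We apply Proposition 2 with $\mu=m_s(Y')$ and $M=w_sN$. The size conditions and (i) are immediate.

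For (ii), write $\xi(Y')=z'u+\zeta$ with $\zeta_s=0$, so that $z'=\sqrt{w_s}\,\mu/u_s$. The norm of $\zeta$ is comparable to that of the part of $\xi(Y')$ orthogonal to $u$. By (14),

$$E|\zeta|^2=O(1/N),\qquad E\mu^2=O(N^{-1/2}),\qquad E\mu^6=O(N^{-3/2}).$$

Given $Y'$, a spin of $X$ in module $s'$ has mean

$$\tanh\frac{(A^T\xi(Y'))_{s'}}{\sqrt{w_{s'}}}=\frac{z'v_{s'}}{\sqrt{w_{s'}}}+O(|\zeta|+|\mu|^3).$$

Up to errors of mean square $O(1/N)$, it follows that $\vartheta=\mu/\rho$, that $\xi(X)=z'v$, and hence that $\theta=z'u_s/\sqrt{w_s}=\mu$. This proves (ii).

For (iii), use the variables $\tilde\mu=N^{1/4}\mu$ and $\tilde\zeta=N^{1/2}\zeta$. By the version of (13) for $Y'$, the exponent $N\mathcal F$ converges locally uniformly to

$$c_4\tilde\mu^4+\tfrac12\big(|\tilde\zeta|^2-|A^T\tilde\zeta|^2\big),\qquad c_4>0.$$

The weight is dominated by $Ce^{-c(\tilde\mu^4+|\tilde\zeta|^2)}$. For fixed $\mu$, the sum over $\zeta$ is a Riemann sum for a Gaussian integral that does not depend on $\mu$. Hence

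$$\tfrac M2\,p(\mu)=N^{1/4}f_N(\tilde\mu),$$

where $f_N\le Ce^{-c\tilde\mu^4}$, and $f_N$ converges locally uniformly to the probability density proportional to $e^{-c_4\tilde\mu^4}$. The radius in (iii) is $r=O(N^{-1/4}/\sqrt{\log N})$, so dominated convergence gives (iii).

Since $\log n\sim\frac12\log N$, Proposition 2 gives the required lower bound.

#### A.2.3 Upper bound

For a spin $i$ in module $s$, put $\alpha_i=v_s/\sqrt{w_s}$ and $\alpha_i'=u_s/\sqrt{w_s}$. For each component define

$$R_a=\sum_{i\in I_a}\alpha_i^2,\qquad R_a'=\sum_{i\in I_a}\alpha_i'^2,\qquad\hat z_a=\frac1{R_a}\sum_{i\in I_a}\alpha_ix_i .$$

Both $R_a$ and $R_a'$ are of order $\ell_a$, and $R_a'\le\rho^2R_a$. For a component with the proportions $w_s$, both equal $\ell_a$.

Given $\xi$, the modules of $X$ are independent and uniformly shuffled, and $x_i$ has mean $z\alpha_i+O(|\xi^\perp|)$. Hoeffding's comparison, applied in each module, gives

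$$P\big(|\hat z_a-z|>L/\sqrt{R_a}+C|\xi^\perp|\big)\le2e^{-L^2/2}.\tag{15}$$

The field acting on $y_i$ is $z\alpha_i'+h_s$, where $h\in\mathbb R^d$ satisfies $|h|\le C|\xi^\perp|$. Write $B_{z,h}$ for the corresponding distribution of $y_a$.

We need the following analogue of (5). For $0\le\eta\le1$,

$$\sum_{y_a}\ \sup_{|z-z_0|\le r,\ |h|\le\eta/\sqrt{\ell_a}}B_{z,h}(y_a)\le C+r\sqrt{R_a'}\,\big(\sqrt{2/\pi}+C\eta+e(\ell_a)\big),\tag{16}$$

where $e(\ell)$ is bounded and tends to zero.

To prove (16), let $\mathbf S\in\mathbb R^d$ list the sums of the spins of $y_a$ in each module, centered under $B_{z,0}$ and divided by $\sqrt{\ell_a}$. By Hoeffding's inequality, each exponential moment of $|\mathbf S|$ is uniformly bounded. The distribution $B_{z,h}$ is the tilt of $B_{z,0}$ by $e^{\sqrt{\ell_a}\,h\cdot\mathbf S}$, and its normalizing constant is at least one by Jensen's inequality. Hence

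$$B_{z,h}\le\tilde B_z:=B_{z,0}\,e^{\eta|\mathbf S|},$$

and $\tilde B_z$ has mass at most $C$. For almost every $z$,

$$\partial_z\log\tilde B_z\le\sum_{i\in I_a}\alpha_i'\big(y_i-\tanh z\alpha_i'\big)+C\eta\sqrt{\ell_a}.$$

As in (4), the positive part of the sum has mean at most $\frac12\sqrt{R_a'}\,(\sqrt{2/\pi}+e(\ell_a))$ under $B_{z,0}$. The weight $e^{\eta|\mathbf S|}$ changes this mean by at most $C\eta\sqrt{\ell_a}$, by Cauchy-Schwarz. Integrating $\sum_{y_a}(\partial_z\tilde B_z)_+$ over $|z-z_0|\le r$ proves (16). The same tilting argument shows that any ball of fields in $\mathbb R^d$ of radius $\ell_a^{-1/2}$ has an envelope of mass at most $C$.

Put $\mathcal L=\log\log N$. Call a component *small* if $\ell_a\le\sqrt N$, *large* if $\ell_a>N/\log N$, and *medium* otherwise. There are at most $\sqrt N$ medium components and at most $\log N$ large ones. Let $G$ be the event on which:

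- $|z|\le\mathcal LN^{-1/4}$ and $|\xi^\perp|\le\mathcal LN^{-1/2}$;
- no medium component has the deviation in (15) with $L^2=\log N+\mathcal L^2$;
- no large component has that deviation with $L=\mathcal L$.

By (14) and (15), $P(G^c)\le C(\log N)e^{-c\mathcal L^2}=o(1/\log N)$.

On $G$, the field acting on a component lies in a set determined by $x_a$ alone. We bound the mass of the envelope over that set in each case.

- For a small component, apply (16) with $z_0=0$, $r=\mathcal LN^{-1/4}$ and $\eta=o(1)$. The mass is $O(\mathcal L)$.
- For a large component, the field lies within $C\mathcal L\ell_a^{-1/2}$ of the field with $z=\hat z_a$ and $h=0$. Covering this ball by balls of radius $\ell_a^{-1/2}$ gives mass $O(\mathcal L^d)$.
- For a medium component, apply (16) with $z_0=\hat z_a$, $r=(1+o(1))\sqrt{(\log N)/R_a}$ and $\eta=C\mathcal L/\sqrt{\log N}$. The mass is at most $(1+o(1))\sqrt{(2/\pi)(R_a'/R_a)\log N}$.

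Let $q_a$ give weight $1-1/N$ to the normalized envelope. Give the remaining weight to the distribution that first chooses uniformly the number of positive spins of $y_a$ in each module, and then chooses their positions uniformly. This last distribution dominates $(N+1)^{-d}P(y_a|x)$ for every $x$. For large $N$, Lemma 1(a) therefore applies with

$$W=(1+o(1))\,\rho\sqrt{\tfrac2\pi\log N}\ \text{ on }G,\qquad W=N(N+1)^d\ \text{ off }G.$$

The complement of $G$ contributes $o(1)$ to $E\log W$, and all the estimates are uniform in $\Pi$. This proves the upper bound on $\Phi$. When every component has the proportions $w_s$, we have $R_a'=R_a$ and the factor $\rho$ is absent. This completes the proof of Theorem 4. ∎
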